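# Passivity by Design for Demand Dispatch: An Exact Criterion for Local Controllers with Memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks when local randomized control can make an aggregate of flexible loads passive. Each load is a finite, irreducible and aperiodic Markov model. The System Perspective Design of Bušić and Meyn gives a strictly positive-real linearization under two assumptions: there is no exogenous randomness, and the product of the transition matrix with its adjoint is irreducible. We replace both by the absence of *fixed zeros*, a linear-algebraic condition that is necessary and sufficient when the local controller may have memory. Two designs are obtained under this condition:

(i) A *filter design* has the optimal steady states of the Individual Perspective Design. At every level in the interior of the sustainable power range, its linearization is the identity, and its nonlinear mean-field model is passive from requested to delivered power.

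(ii) A *register design* adds finitely many states to the load. It is an exponential family of transition matrices, and every one of its linearizations is strictly positive real.

Non-strict incremental passivity is also characterized. Examples show that memory can be necessary once either of the two original assumptions is dropped.

## 1 Introduction

Wind and solar generation cannot be scheduled, and flexible loads are an inexpensive way to compensate. A balancing authority (BA) that closes a feedback loop around many loads needs a guarantee on their aggregate dynamics. Passivity is one such guarantee.

### 1.1 Demand dispatch

In the architecture of Bušić and Meyn [1], the BA broadcasts a scalar signal. Each load makes a random decision based on this signal and on its own state. Only part of the state is subject to decision: an air conditioner chooses its mode, but not the room temperature. Some decisions are forbidden, in order to protect the consumer or the equipment.

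### 1.2 Mean-field model

Let $P_\zeta$ be the transition matrix used when $\zeta$ is broadcast, and let $\mathcal U(x)$ be the power consumed in state $x$. A large population is described by
$$\mu_{t+1}=\mu_tP_{\zeta_t},\qquad y_t=\sum_x\mu_t(x)\,\mathcal U(x).\tag{1}$$
Let $G^+_\zeta$ be the transfer function from $\zeta_t$ to $y_{t+1}$ of the linearization at a constant input $\zeta$. For the System Perspective Design (SPD), it is shown in [1, Thm. 2.3] that
$$G_\zeta^+(e^{j\theta})+G_\zeta^+(e^{-j\theta})\ge\sigma_\zeta^2,\qquad\theta\in\mathbb R,\tag{2}$$
where $\sigma^2_\zeta$ is the steady-state variance of $\mathcal U$.

That theorem assumes that every component of the state is controlled. It also assumes that $P_0^\triangledown=P_0^*P_0$ is irreducible, where $P_0^*$ is the time reversal of $P_0$. The first assumption excludes thermostatically controlled loads (TCLs). The second excludes the pool pump model of [1], unless geometric sampling is added.

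### 1.3 Contributions

(i) *An exact criterion.* Theorem 2.1 characterizes the loads that admit a strictly positive-real design, and those that admit a nontrivial incrementally passive design. Its impossibility statements apply to controllers with arbitrary memory.

(ii) *Optimality and nonlinear passivity together.* In [1], optimality and passivity come from two different designs. Theorem 2.2 obtains both from one design, with exogenous randomness, and for the nonlinear model.

(iii) *A finite-state design.* Theorem 2.3 stays within the model class (1), on a larger finite state space.

(iv) *The role of memory.* Proposition 2.4 extends SPD itself, without memory, to a class of models with exogenous randomness. Section 4.3 shows that no memoryless extension covers all models satisfying the criterion.

As in [1], the load model is assumed known, and the results concern the mean-field limit.

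### 1.4 Prior work

Positive-real linearizations were obtained for reversible models in continuous time in [3]. That paper asks for more general conditions, and for passivity of the nonlinear model.

Filtering at the load is due to earlier work. Mathias, Bušić and Meyn [4] use a scalar prefilter to make one linearization nearly flat over a frequency band. The minimum phase property behind their method is observed numerically. Tindemans, Trovato and Strbac [5] obtain exact tracking in the mean for a first-order thermal model, by letting each appliance compute the population distribution. The filter design below shares this idea. Tracking of a reference planned in advance is treated in [6, 7].

Several tools are standard: state-action frequencies [8], passivity about every equilibrium [10], lifted Markov chains [11], and slow motion of an operating point to respect constraints, as in reference governors [13]. That zeros obstruct passivation is classical [9]. The work here is to identify the relevant zeros for Markov loads, and to prove that they are the only obstruction, even though probabilities must stay nonnegative over the whole operating range.

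Section 2 states the results and Section 3 proves them. Examples are given in Section 4, and Section 5 concludes.

## 2 Design

### 2.1 Assumptions and Notation

The state space $\mathsf X=\mathsf X_u\times\mathsf X_n$ is finite. The nominal transition matrix
$$P_0(x,x')=R_0(x,x_u')\,Q_0(x,x_n')$$
is irreducible and aperiodic, with invariant pmf $\pi_0$. The factor $Q_0$ cannot be altered. We call $a=x_u'$ the *action*. Only the pairs in $\mathsf A=\{(x,a):R_0(x,a)>0\}$ may be used, so every hard constraint of the nominal model is respected.

Pmfs are row vectors and functions are column vectors. Define two $\mathsf A\times\mathsf X$ matrices and a vector by
$$E((x,a),x')=\mathbb I\{x'=x\},\qquad T((x,a),x')=\mathbb I\{x_u'=a\}\,Q_0(x,x_n'),\qquad u=T\mathcal U .$$
A policy $R$ is regarded as an $\mathsf X\times\mathsf A$ matrix, so that $RE=I$ and the transition matrix is $P=RT$. The policy is *positive* if $R(x,a)>0$ on $\mathsf A$. In that case $P$ is irreducible and aperiodic.

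Whatever memory a load has, the joint law $\nu_t$ of its state and action satisfies
$$\nu_0E=\mu_0,\qquad \nu_{t+1}E=\nu_tT,\qquad y_{t+1}=\nu_tu.\tag{3}$$
We therefore define a *design* to be any causal map from inputs $(r_t)$, with values in an open interval, to pmfs $(\nu_t)$ on $\mathsf A$ that satisfy (3) for a fixed $\mu_0$. The designs of [1] are *memoryless*: the policy is a smooth function of the current input.

A design is *incrementally passive* if, for some $\delta\ge0$, all $n$, and all pairs of inputs,
$$\sum_{t=0}^n\Delta r_t\,\Delta y_{t+1}\ge\delta\sum_{t=0}^n(\Delta r_t)^2.\tag{4}$$
Here $\Delta$ denotes the difference between the two trajectories. The property is *strict* if $\delta>0$.

Suppose a time-invariant design is at rest under a constant input. It *has a linearization* there if the derivatives $\dot\nu_t=\partial\nu_t/\partial r_0$ exist and are absolutely summable. This stability requirement is automatic for the designs of [1]. The transfer function is $G^+(z)=\sum_t\dot\nu_tu\,z^{-t}$. It is *strictly positive real* (SPR) if its real part is positive on the unit circle.

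A pmf $\nu$ on $\mathsf A$ is *stationary* if $\nu E=\nu T$. One example is $\nu^\circ=\pi_0R_0$. The *operating range* $\mathsf Y$ is the interior of the interval $\{\nu u:\nu\text{ stationary}\}$.

### 2.2 Fixed zeros

A complex number $\beta$ with $|\beta|\le1$ is a **fixed zero** if there are $f:\mathsf X\to\mathbb C$ and $c\in\mathbb C$ such that
$$u(x,a)+\beta\,Tf(x,a)=f(x)+c,\qquad(x,a)\in\mathsf A.\tag{5}$$
For $|\beta|<1$, this forces $\sum_t\beta^ty_{t+1}$ to be the same under every policy. For real $\beta$, the identity is familiar from reward shaping [12]. It involves $R_0$ only through its support.

Lemma 3.1 shows that the fixed zeros are the zeros, in the closed unit disk, of the vector-valued rational function
$$D(\beta)=\sum_{k\ge0}\beta^k(I-ER_0)\,TP_0^k\,\mathcal U .\tag{6}$$
A fixed zero is *simple* if $D'(\beta)\ne0$. Our criterion is:

**(Z)** The model has no fixed zero.

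**Theorem 2.1.** (a) *The following are equivalent.*

(i) *Condition (Z) holds.*

(ii) *Some design has an SPR linearization at some constant input.*

(iii) *Some design is strictly incrementally passive.*

(iv) *$\mathsf Y$ is nonempty, and a single design has an SPR linearization at every power level in $\mathsf Y$.*

(b) *An incrementally passive design whose output depends on its input exists if and only if every fixed zero is simple and lies on the unit circle.*

The assumptions of the SPD theorem imply (Z) whenever $\mathcal U$ is not constant. Indeed, without exogenous randomness, (5) says that $\mathcal U(x')+\beta f(x')=f(x)+c$ whenever $P_0(x,x')>0$. Thus $\mathcal U+\beta f$ agrees on any two states with a common predecessor. If $P_0^\triangledown$ is irreducible, this function is constant. Then $f$ is constant, and so is $\mathcal U$.

### 2.3 Individual and System Perspectives combined

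We use the following result on the Individual Perspective Design (IPD), from [1, Thm. 2.2] and [2]. There is a continuously differentiable family $\{R_\zeta:\zeta\in\mathbb R\}$ of positive policies, passing through $R_0$, such that $R_\zeta$ maximizes
$$\zeta\,\pi(\mathcal U)-\sum_{x,a}\pi(x)R(x,a)\log\frac{R(x,a)}{R_0(x,a)}\tag{7}$$
over policies $R$ and their invariant pmfs $\pi$. The family solves
$$\tfrac{d}{d\zeta}\log R_\zeta=(I-ER_\zeta)\,T\,[I-P_\zeta+\mathbf 1\pi_\zeta]^{-1}\mathcal U.\tag{8}$$

Under (Z), the map $\zeta\mapsto\pi_\zeta(\mathcal U)$ is a diffeomorphism from $\mathbb R$ onto $\mathsf Y$ (Lemma 3.2). We may therefore index the family by its mean power $r\in\mathsf Y$, and write $R^r$, $\pi^r$ and $\nu^r=\pi^rR^r$. In the next theorem the input is the requested power.

**Theorem 2.2.** *Assume (Z), and fix a compact interval $J\subset\mathsf Y$. There is a time-invariant, finite-dimensional nonlinear filter that maps each $\mathsf Y$-valued input to positive policies $(R_t)$. It has a rest state for each $\bar r\in\mathsf Y$. If it starts there and $\mu_0=\pi^{\bar r}$, then the following hold.*

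(i) *Optimal steady states. While the input stays at $\bar r$, $R_t=R^{\bar r}$. If the input is eventually equal to $r$, then $R_t\to R^r$ and $\mu_t\to\pi^r$.*

(ii) *Exact tracking of small signals. If $\sup_t|r_t-\bar r|$ is sufficiently small, then $y_{t+1}=r_t$ for all $t$. The linearization at $\bar r$ is $G^+\equiv1$.*

(iii) *Passivity. For every $\mathsf Y$-valued input, every $r^*\in\mathsf Y$ and every $n$,*
$$\sum_{t=0}^n(r_t-r^*)(y_{t+1}-r^*)\ge\frac34\sum_{t=0}^n(y_{t+1}-r^*)^2-S(\bar r,r^*),$$
*where $S$ is finite, does not depend on the input or on $n$, and vanishes when $\bar r=r^*$.*

(iv) *Incremental passivity. If $\bar r\in J$, then (4) holds with some $\delta>0$ for all $J$-valued inputs.*

(v) *Other initial conditions. Replacing $\mu_0$ by any pmf $\mu_0'$ changes the output by a sequence of $\ell_1$ norm at most $c\|\mu_0'-\pi^{\bar r}\|_1$, where $c$ does not depend on the input. In particular, (iii) persists with a larger constant.*

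Suppose the BA broadcasts $\zeta$ and each load sets $r=\pi_\zeta(\mathcal U)$. Then $G_\zeta^+$ is a positive constant for every $\zeta\in\mathbb R$. If instead the signal is scaled so that $dr/d\zeta=\sigma^2_\zeta/2$, then (2) holds over the whole operating range.

In the second scale, $\zeta$ may be confined to a bounded interval. This cannot be avoided, even for SPD. Consider the simple random walk on a triangle, with $\mathcal U=(0,1,2)$. Every steady state has $\pi(x)\le\frac12$, so $\sigma_\zeta^2\ge\frac12(1-\sum_x\pi(x)^2)\ge\frac14$. At $\theta=0$, (2) then gives $\frac d{d\zeta}\pi_\zeta(\mathcal U)\ge\frac18$, which cannot hold on an unbounded interval.

### 2.4 Exponential family

A *lifting* of the model appends a finite register to the controlled component of the state. The matrix $Q_0$, the admissible actions and the power function are unchanged. Its nominal matrix $\hat P_0$ must be irreducible and aperiodic, and in steady state $(X_t,X_{t+1})$ must have the law $\pi_0(x)P_0(x,x')$. The law of longer paths may change.

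**Theorem 2.3.** *Assume (Z), and fix a compact interval $J\subset\mathsf Y$. There are a lifting and a function $H$ such that the family*
$$\hat P_\zeta(\hat x,\hat x')\propto\hat P_0(\hat x,\hat x')\,e^{\zeta H(\hat x')},\qquad\zeta\in\mathbb R,$$
*has the following property. When (1) starts in the steady state of any $\bar\zeta$, and we set $\zeta_t=\bar\zeta$ for $t<0$, its output is exactly*
$$y_{t+1}=\sum_kg_k\,\psi(\zeta_{t-k}).\tag{9}$$
*Here $\psi$ is smooth, $\psi'>0$ and $\psi(\mathbb R)\supset J$. The polynomial $g(\beta)=\sum g_k\beta^k$ satisfies $g(1)=1$ and has positive real part on the unit circle. In particular, $G_\zeta^+(z)=\psi'(\zeta)\,g(1/z)$ is SPR for every $\zeta\in\mathbb R$.*

### 2.5 Design without memory

Let $\mathcal N$ be the space of real functions $f$ on $\mathsf X$ for which $Tf(x,a)$ does not depend on $a$.

**Proposition 2.4.** *Suppose that $P_0\mathcal N\subset\mathcal N$ and $\mathcal U\notin\mathcal N$. Then there is a memoryless design through $R_0$, defined by an ODE, such that on its interval of existence*
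$$G_\zeta^+(e^{j\theta})+G_\zeta^+(e^{-j\theta})\ge\min_{f\in\mathcal N}\pi_\zeta\big((\mathcal U-f)^2\big)>0 .$$

Under the assumptions of [1, Thm. 2.3], $\mathcal N$ consists of the constants, the design is SPD, and the bound is (2). The invariance of $\mathcal N$ also holds if all actions are admissible and $x_n$ evolves autonomously, as the weather does. In that case $P_0f$ depends only on $x_n$ for each $f\in\mathcal N$.

## 3 Analysis of the Mean-Field Model

### 3.1 Transfer function

Call a row vector $v$ on $\mathsf A$ *balanced at $\beta$* if $v(E-\beta T)=0$ and $v\mathbf 1=0$. For a positive policy $R$, with transition matrix $P$ and invariant pmf $\pi$, put
$$Z_\beta=[I-\beta(P-\mathbf 1\pi)]^{-1},\qquad\Pi=I-ER,\qquad M_R(\beta)=\Pi\,(I+\beta TZ_\beta R),\qquad D_R=M_Ru .$$
These rational functions have no poles in the closed unit disk. We drop the subscript when $R=R_0$.

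**Lemma 3.1.** *Let $|\beta|\le1$.*

(i) *The rows of $M_R(\beta)$ are balanced at $\beta$, and $vM_R(\beta)=v$ for every $v$ balanced at $\beta$.*

(ii) *The following are equivalent: $\beta$ is a fixed zero; $vu=0$ for every $v$ balanced at $\beta$; $D_R(\beta)=0$.*

(iii) *$D_R(\beta)=\Pi TZ_\beta\,\mathcal U=\sum_k\beta^k\,\Pi TP^k\mathcal U$. For a memoryless design with $R_\zeta=R$ and $\frac d{d\zeta}R_\zeta=\dot R$,*
$$G_\zeta^+(z)=\pi\dot R\,D_R(1/z).\tag{10}$$

*Proof.* We have $\Pi E=0$, $\Pi\mathbf 1=0$, $Z_\beta\mathbf 1=\mathbf 1$ and $Z_\beta(I-\beta P)=I-\beta\mathbf 1\pi$. Hence $\Pi TZ_\beta(I-\beta P)=\Pi T$, and so
$$M_RT=\Pi TZ_\beta,\qquad M_RE=\beta\,\Pi TZ_\beta,\qquad M_R\mathbf 1=0 .$$
Thus the rows are balanced. If $v$ is balanced, set $\lambda=vE=\beta vT$, so that $\lambda\mathbf 1=0$. Then $v\Pi=v-\lambda R$ and $\beta v\Pi T=\lambda-\beta\lambda P=\lambda Z_\beta^{-1}$. It follows that $vM_R=v-\lambda R+\lambda R=v$.

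Equation (5) says that $u$ lies in the span of $\mathbf 1$ and the columns of $E-\beta T$. This holds exactly when every balanced vector annihilates $u$. By (i), that is equivalent to $M_R(\beta)u=0$.

The formula for $M_RT$ gives the first claim of (iii). The impulse response of a memoryless design is $\pi\dot RTP^k\mathcal U$. Since $\dot RE=0$, we have $\dot R=\dot R\Pi$, and (10) follows. ∎

**Lemma 3.2.** *Under (Z), the IPD map $\zeta\mapsto\pi_\zeta(\mathcal U)$ has positive derivative, and its range is $\mathsf Y$.*

*Proof.* Differentiating $\pi P=\pi$ gives $\dot\pi=\pi\dot RTZ_1$. The right side of (8) is $D_{R_\zeta}(1)$. Hence
$$\tfrac d{d\zeta}\pi_\zeta(\mathcal U)=\sum_{x,a}\pi_\zeta(x)R_\zeta(x,a)\,\big[D_{R_\zeta}(1)(x,a)\big]^2,$$
which is positive because $1$ is not a fixed zero. So the range is an open subinterval of $\mathsf Y$.

The entropy term in (7) lies between $0$ and $\bar K=\max_{\mathsf A}\log(1/R_0)$. By optimality, $\zeta\pi_\zeta(\mathcal U)\ge\zeta\,\nu u-\bar K$ for every stationary $\nu$. Letting $\zeta\to\pm\infty$ shows that both endpoints of $\mathsf Y$ are approached. ∎

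### 3.2 Exact inversion

Suppose $D\not\equiv0$. Let $q(\beta)=\det Z_\beta^{-1}$, so that $qM$ and $qD$ are polynomial. Let $\chi$ be the greatest common divisor of the entries of $qD$. Its roots in the closed disk are the fixed zeros, with the same multiplicities.

Bézout's identity gives a real polynomial row vector $b$ with $b\,qD=\chi$. Define
$$L=\frac q\chi\,bM,\qquad W=M+(u-D)L .$$
Then $Lu=1$ and $Wu=u$. Away from their poles, $L$ and the rows of $W$ are balanced at each $\beta$. Both $\chi L$ and $q\chi W$ are polynomial.

Now assume (Z). The Taylor coefficients $L_k$ and $W_k$ then decay geometrically. If $v$ is balanced at $1$, then $vD(1)=vu$ by Lemma 3.1, so
$$vW(1)=v.\tag{11}$$

**Lemma 3.3.** *Assume (Z). Let $(\eta_t)_{t\in\mathbb Z}$ be stationary pmfs, let $(s_t)_{t\in\mathbb Z}$ be a bounded real sequence, and set*
$$\hat\nu_t=\nu^\circ+\sum_{k\ge0}(\eta_{t-k}-\nu^\circ)W_k+\sum_{k\ge0}s_{t-k}L_k .\tag{12}$$
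*Then $\hat\nu_{t+1}E=\hat\nu_tT$, $\hat\nu_t\mathbf 1=1$ and $\hat\nu_tu=\eta_tu+s_t$. Moreover, there are $C<\infty$ and $\rho\in(0,1)$, independent of the two sequences, such that*
$$\|\hat\nu_t-\eta_t\|_1\le C\sum_{k\ge0}\rho^k\big(\|\eta_{t-k}-\eta_{t-k-1}\|_1+|s_{t-k}|\big).\tag{13}$$

*Proof.* Comparing coefficients gives $W_0E=0$, $W_{k+1}E=W_kT$ and $W_k\mathbf 1=0$, and likewise for $L$. Together with $Wu=u$ and $Lu=1$, these give the three identities.

The vector $\eta_t-\nu^\circ$ is balanced at $1$. By (11),
$$\hat\nu_t-\eta_t=\sum_k(\eta_{t-k}-\eta_t)W_k+\sum_ks_{t-k}L_k .$$
The first sum equals $-\sum_k(\eta_{t-k}-\eta_{t-k-1})\sum_{i>k}W_i$, and (13) follows. ∎

Suppose every $\hat\nu_t$ is positive. Put $\hat\mu_t=\hat\nu_tE$ and
$$R_t(x,a)=\hat\nu_t(x,a)/\hat\mu_t(x).\tag{14}$$
Then $\hat\mu_tR_tT=\hat\mu_{t+1}$. A load that uses these policies from $\mu_0=\hat\mu_0$ therefore has $\nu_t=\hat\nu_t$ for all $t\ge0$. It remains to choose $\eta_t$ and $s_t$ so that $\hat\nu_t$ stays positive and the input-output map is passive.

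### 3.3 Passivity of the nonlinear model

**Proof of Theorem 2.2.**

*Step 1: the filter.* Fix $n_0$ with $P_0^{n_0}>0$. For $r\in\mathsf Y$, let
$$m(r)=\min_{\mathsf A}\nu^r\in(0,1],\qquad \ell(r)=\|\partial_r\nu^r\|_1/m(r).$$
The function $m$ is locally Lipschitz, and $|m'|\le\ell m$ almost everywhere. Choose $\varepsilon\in(0,\frac12]$ with $\rho e^\varepsilon<1$ and $3C\varepsilon/(1-\rho e^\varepsilon)\le\frac12$.

Choose a $C^1$ bijection $\Phi:\mathsf Y\to\mathbb R$ whose derivative is positive, equals a constant $\phi$ on $J$, and satisfies
$$\Phi'\ge\varepsilon^{-1}|\mathsf Y|\,\ell\,m^{-2n_0},\tag{15}$$
where $|\mathsf Y|$ is the length of $\mathsf Y$. This is possible because the right side is continuous. Let $\alpha(r)=\varepsilon\min\{m(r),\min_Jm\}$, which is also constant on $J$.

Set $w_t=\bar r$ and $s_t=0$ for $t<0$. For $t\ge0$, define $w_t$ and $s_t$ by
$$\Phi(w_t)-\Phi(w_{t-1})=r_t-w_t=:e_t,\qquad s_t=\text{the projection of }e_t\text{ onto }[-\alpha(w_t),\alpha(w_t)].\tag{16}$$
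The map $w\mapsto\Phi(w)+w$ is an increasing bijection from $\mathsf Y$ to $\mathbb R$, so $w_t$ is uniquely determined. It lies between $w_{t-1}$ and $r_t$.

The filter consists of (16), then (12) with $\eta_t=\nu^{w_t}$, then (14). It is finite-dimensional because $W$ and $L$ are rational.

*Step 2: positivity.* Since $|e_t|\le|\mathsf Y|$, (15) gives
$$\Big|\int_{w_{t-1}}^{w_t}\ell\,m^{-2n_0}\Big|\le\varepsilon .\tag{17}$$
In particular $|\int\ell|\le\varepsilon$ over this interval, so $m\le e^\varepsilon m(w_t)$ on it. It follows that
$$m(w_{t-k})\le e^{k\varepsilon}m(w_t),\qquad\|\eta_t-\eta_{t-1}\|_1\le\Big|\int_{w_{t-1}}^{w_t}\ell m\Big|\le2\varepsilon\,m(w_t).$$
Also $|s_t|\le\varepsilon m(w_t)$. By (13) and the choice of $\varepsilon$, we obtain $\|\hat\nu_t-\eta_t\|_1\le\frac12m(w_t)$. Hence, for every input,
$$\min_{\mathsf A}\hat\nu_t\ge\tfrac12m(w_t)>0 .\tag{18}$$
For $t<0$, (13) gives $\hat\nu_t=\nu^{\bar r}$, so $\hat\mu_0=\pi^{\bar r}$. Therefore $\nu_t=\hat\nu_t$, and
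$$y_{t+1}=w_t+s_t .$$

*Step 3: parts (i) and (ii).* The input $\bar r$ leaves the filter at rest. If the input is eventually $r$, then $w_t$ eventually moves monotonically toward $r$, so it converges in $\mathsf Y$. By (16), $e_t\to0$. Thus $w_t\to r$ and $s_t\to0$, and (13) gives $\hat\nu_t\to\nu^r$. This proves (i).

Choose $h>0$ so that $[\bar r-h,\bar r+h]\subset\mathsf Y$ and $\alpha\ge2h$ on this interval. If the input stays in the interval, then so does $w_t$. Hence $s_t=e_t$ and $y_{t+1}=r_t$. The derivatives of $w_t$ and $s_t$ with respect to $r_0$ decay geometrically, with ratio $\Phi'(\bar r)/(1+\Phi'(\bar r))$. By (12), the $\dot\nu_t$ are summable. This proves (ii).

*Step 4: part (iii).* Let $S(w,r^*)=\int_{r^*}^w(v-r^*)\Phi'(v)\,dv\ge0$ and $\tilde w_t=w_t-r^*$. Then
$$\tilde w_te_t-\big[S(w_t,r^*)-S(w_{t-1},r^*)\big]=\int_{w_{t-1}}^{w_t}(w_t-v)\Phi'(v)\,dv\ge0 .$$
Using $e_ts_t\ge s_t^2$, we obtain
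$$\begin{aligned}(r_t-r^*)(y_{t+1}-r^*)&=(\tilde w_t+e_t)(\tilde w_t+s_t)\\&\ge\tilde w_te_t+\tilde w_t^2+\tilde w_ts_t+s_t^2\\&\ge S(w_t,r^*)-S(w_{t-1},r^*)+\tfrac34(\tilde w_t+s_t)^2 .\end{aligned}$$
Summing over $t$ gives (iii).

*Step 5: part (iv).* Both trajectories of $w$ remain in $J$. Hence $\Delta e_t=\phi(\Delta w_t-\Delta w_{t-1})$. The projection in (16) is onto a fixed interval, so $\Delta e_t\Delta s_t\ge(\Delta s_t)^2$. The same expansion now gives
$$\begin{aligned}\Delta r_t\Delta y_{t+1}&\ge\Delta w_t\Delta e_t+\tfrac34(\Delta w_t)^2\\&=\tfrac\phi2\big[(\Delta w_t)^2-(\Delta w_{t-1})^2\big]+\tfrac1{2\phi}(\Delta e_t)^2+\tfrac34(\Delta w_t)^2 .\end{aligned}$$
By Cauchy–Schwarz, the last two terms sum to at least $(\Delta r_t)^2/(2\phi+\frac43)$. Since $\Delta w_{-1}=0$, (4) follows.

*Step 6: part (v).* By (17), $m(w_t)^{-2n_0}$ increases by at most $2n_0\varepsilon$ in one step. So $m(w_t)\ge c_1(t+1)^{-1/(2n_0)}$, where $c_1>0$ does not depend on the input.

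By (14) and (18), $R_tT\ge\frac12m(w_t)P_0$ entrywise. The product of these matrices over the $k$th block of $n_0$ steps therefore has all entries at least $c_2k^{-1/2}$, for some $c_2>0$ independent of the input. This product contracts the $\ell_1$ norm of zero-sum row vectors by a factor of at most $1-c_2k^{-1/2}$.

The policies depend only on the input, so the two state distributions evolve under the same matrices. Consequently
$$\|\mu_t'-\hat\mu_t\|_1\le c_3e^{-c_4\sqrt t}\,\|\mu_0'-\pi^{\bar r}\|_1,$$
with positive constants independent of the input. This bound is summable. All signals in (iii) are bounded, so each side of (iii) changes by a bounded amount. ∎

### 3.4 A finite register

**Proof of Theorem 2.3.**

*Step 1: three steady states.* Choose positive stationary pmfs $\eta^1,\eta^2$ with $\eta^1u<\min J$ and $\eta^2u>\max J$. For small $\varepsilon>0$, the vector
$$\eta^3=(\nu^\circ-\varepsilon\eta^1-\varepsilon\eta^2)/(1-2\varepsilon)$$
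is also a positive stationary pmf. Put $p_0=(\varepsilon,\varepsilon,1-2\varepsilon)$, and define
$$H(i)=\eta^iu,\qquad p_\zeta(i)\propto p_0(i)e^{\zeta H(i)},\qquad\psi(\zeta)=\sum_ip_\zeta(i)H(i).$$
The derivative $\psi'(\zeta)$ is the variance of $H$ under $p_\zeta$, so it is positive. The range of $\psi$ is $(\min H,\max H)$, which contains $J$.

*Step 2: a polynomial filter.* Let $g$ be a real power series with summable coefficients and $g(1)=1$. For a sequence $\xi\in\{1,2,3\}^{\mathbb Z}$, set
$$\hat\nu_t=\nu^\circ+\sum_k(\eta^{\xi_{t-k}}-\nu^\circ)(gW)_k .\tag{19}$$
As in Lemma 3.3, $\hat\nu_{t+1}E=\hat\nu_tT$, $\hat\nu_t\mathbf 1=1$ and $\hat\nu_tu=\sum_kg_kH(\xi_{t-k})$.

First take $g^\gamma(\beta)=\gamma/(1-(1-\gamma)\beta)$, with $0<\gamma<1$. Then (19) is (12) with $s=0$ and $\eta_t=\sum_kg^\gamma_k\eta^{\xi_{t-k}}$. These are convex combinations of the $\eta^i$, and $\|\eta_t-\eta_{t-1}\|_1\le2\gamma$. By (13), we can fix $\gamma$ so small that the entries of $\hat\nu_t$ have a positive lower bound independent of $\xi$. Also $\operatorname{Re}g^\gamma\ge\gamma/2$ on the unit circle.

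Both positivity properties survive a small $\ell_1$ perturbation of the coefficients of $g^\gamma$. Under (Z), the coefficients of $g^\gamma/(q\chi)$ are summable. Truncate this series at a high order, multiply by $q\chi$, and normalize the value at $1$. This gives a polynomial $g$ with both properties, for which $gW$ is polynomial. Let $n\ge1$ bound the degree of $gW$.

*Step 3: the lifting.* The register holds $\omega_t=(\xi_{t-n},\dots,\xi_{t-1})$. By (19), $\hat\nu_t$ is a function of $(\omega_t,\xi_t)$. Since $(gW)_0E=0$, the pmf $\hat\nu_tE$ depends on $\omega_t$ alone. Denote it by $\hat\mu^{\omega_t}$. Then $\hat\nu_tT=\hat\mu^{\omega_{t+1}}$.

At time $t$ the load draws $\xi_t$ from $p_{\zeta_t}$, independently of the past. It then chooses its action by (14) and shifts the register. This defines an exponential family $\hat P_\zeta$, with $H$ evaluated at the newest symbol.

A transition is possible exactly when it is possible both for $P_0$ and for the shift. Hence $\hat P_\zeta$ is irreducible and aperiodic.

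Suppose that $X_t$ has conditional law $\hat\mu^{\omega_t}$ given $\omega_t$. Given $(\omega_t,\xi_t)$, the state and action then have law $\hat\nu_t$, and $X_{t+1}$ has law $\hat\mu^{\omega_{t+1}}$. So this property is preserved under every input. In particular, the invariant pmf of $\hat P_\zeta$ is $p_\zeta^{\otimes n}(\omega)\,\hat\mu^\omega(x)$.

Starting from any such pmf, $\nu_t$ is the expectation of (19). Multiplying by $u$ gives (9). In the steady state for $\zeta=0$, the expectation is $\nu^\circ$, because $\sum_ip_0(i)\eta^i=\nu^\circ$. Thus $\hat P_0$ is a lifting. ∎

### 3.5 Fixed zeros and the positive real condition

**Proof of Theorem 2.1.** Lemma 3.2 and Theorem 2.2 show that (i) implies (iii) and (iv). Clearly (iv) implies (ii).

*(ii) implies (i).* By (3), the vector $v(\beta)=\sum_t\beta^t\dot\nu_t$ is balanced at every $\beta$ in the closed disk. The real part of $v(\beta)u=G^+(1/\beta)$ is positive on the circle. By the minimum principle it is positive on the closed disk. Lemma 3.1(ii) then rules out fixed zeros.

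*An estimate valid for every design.* Suppose two inputs agree before time $\tau$, and let $|\beta|<1$. By causality and (3), $v=\sum_{t\ge\tau}\beta^{t-\tau}\Delta\nu_t$ is balanced at $\beta$. Hence $vu=vD(\beta)$, and
$$\Big|\sum_{t\ge\tau}\beta^{t-\tau}\Delta y_{t+1}\Big|\le\kappa(\beta):=\frac{2\|D(\beta)\|_\infty}{1-|\beta|}.\tag{20}$$

*(iii) implies (i).* Perturb a constant input by $\Delta r_t=h\operatorname{Re}\beta^t$, where $h>0$ is small and does not depend on $\beta$. By (4) and (20),
$$\kappa(\beta)\ge\delta h\sum_t(\operatorname{Re}\beta^t)^2=\frac{\delta h}2\Big(\frac1{1-|\beta|^2}+\operatorname{Re}\frac1{1-\beta^2}\Big)\ge\frac{\delta h}{4(1-|\beta|)} .$$
Thus $\|D\|_\infty\ge\delta h/8$ on the open disk. By continuity, the same holds on the closed disk.

*Necessity in (b).* Suppose there is a fixed zero inside the disk, or a non-simple one on the circle. Then $\inf_{|\beta|<1}\kappa(\beta)=0$. Consider any incrementally passive design.

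Take an input that is arbitrary before time $\tau$ and constant from $\tau$ on. For small $|h|$, perturb it by
$$\Delta r_t=h\big(2\operatorname{Re}\beta^{t-\tau}-\mathbb I\{t=\tau\}\big),\qquad t\ge\tau .$$
Then $\Delta r_\tau=h$, so $\Delta y_{\tau+1}$ does not depend on $\beta$. Applying (4) with $n=\tau$, and again with $n\to\infty$, gives
$$0\le h\,\Delta y_{\tau+1}\le2|h|\,\kappa(\beta).$$
Hence $\Delta y_{\tau+1}=0$. So $y_{\tau+1}$ is locally constant in $r_\tau$, and therefore does not depend on $r_\tau$.

Now suppose inductively that $y_1,\dots,y_\tau$ do not depend on the input. Then (4) gives $\Delta r_\tau\Delta y_{\tau+1}\ge0$ for any two inputs. We may give $\Delta r_\tau$ either sign without changing $\Delta y_{\tau+1}$, so $\Delta y_{\tau+1}=0$. Thus the whole output is independent of the input.

*Sufficiency in (b).* Let $\beta_1,\dots,\beta_p$ be the fixed zeros, all simple and on the circle, and put
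$$g(\beta)=\Big(1+\sum_{i=1}^p\frac{\beta_i+\beta}{\beta_i-\beta}\Big)^{-1}.$$
This function has real coefficients, since the zeros are closed under conjugation. The bracket has real part at least $1$ in the open disk. So $|g|\le1$ and $\operatorname{Re}g\ge0$ on the closed disk. Since $g(\beta_i)=0$ for each $i$, the vector $gL$ has no pole there.

For inputs in a small interval about $0$, the vectors $\hat\nu_t=\nu^\circ+\sum_{k=0}^tr_{t-k}(gL)_k$ are positive pmfs. They satisfy (3) with $\mu_0=\pi_0$. The output is
$$y_{t+1}=\nu^\circ u+\sum_{k=0}^tg_kr_{t-k},$$
with $g_0>0$. Parseval's identity, applied to $\Delta r$ truncated at time $n$, gives (4) with $\delta=0$. ∎

**Proof of Proposition 2.4.** For a positive policy $R$, let $\mathcal U^\perp$ be the component of $\mathcal U$ orthogonal to $\mathcal N$ in $L_2(\pi)$. The form
$$\mathcal B(f,f')=\sum_{x,a}\pi(x)R(x,a)\,\Pi Tf(x,a)\,\Pi Tf'(x,a)$$
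is positive semidefinite with kernel $\mathcal N$. So there is a function $H^\circ$, unique modulo $\mathcal N$, with $\mathcal B(H^\circ,f)=\langle\mathcal U^\perp,f\rangle_\pi$ for all $f$.

Define the design by $\frac d{d\zeta}\log R=\Pi TH^\circ$. The right side is smooth in $R$, and the flow preserves the row sums of $R$. By (10), the impulse response is
$$\mathcal B(H^\circ,P^k\mathcal U)=\langle\mathcal U^\perp,P^k\mathcal U\rangle_\pi=\langle\mathcal U^\perp,P^k\mathcal U^\perp\rangle_\pi .$$
The last equality holds because $P$ agrees with $P_0$ on $\mathcal N$, and so leaves $\mathcal N$ invariant.

This is an autocovariance sequence. As in [1], $2\operatorname{Re}G^+_\zeta(e^{j\theta})$ is therefore $\|\mathcal U^\perp\|^2_\pi$ plus a power spectral density, which is nonnegative. ∎

## 4 Examples

### 4.1 Pool pumps

The states are $(\oplus,k)$ and $(\ominus,k)$ for $1\le k\le\mathcal I$, where $\mathcal I\ge2$. The power is $1$ in mode $\oplus$ and $0$ in mode $\ominus$. For $k<\mathcal I$ the pump may advance its counter. It may switch mode, resetting the counter to $1$, at least when $k\in\{\mathcal I-1,\mathcal I\}$. Minimum run times are thus allowed, and no geometric sampling is used.

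*Condition (Z) holds for this model.* Suppose (5) holds, and set $V=\mathcal U+\beta f$. Then $V$ agrees on the successors of any state, and $V(x)=\mathcal U(x)+\beta(V(x')-c)$ along every transition.

The states $(\oplus,\mathcal I)$ and $(\ominus,1)$ have a common predecessor, so they share a value $v$. The transition between them gives $v=1+\beta(v-c)$. Backward induction along the counter then gives $V(\oplus,1)=v$.

Exchanging the modes shows that $v'=V(\oplus,1)$ satisfies $v'=\beta(v'-c)$. Since $v'=v$, this is a contradiction.

### 4.2 Thermostatically controlled loads

Call a state *free* if every action is admissible there.

**Proposition 4.1.** *Suppose that $\mathcal U$ is a nonconstant function of $x_u$. Suppose also that each row of $Q_0$ is a linear combination of its rows at free states. Then (Z) holds. In particular, for such $\mathcal U$ it holds for arbitrary $Q_0$ when all states are free.*

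*Proof.* Suppose (5) holds. For all $x$ and $a$, set
$$F(x,a)=\sum_{x_n'}Q_0(x,x_n')\big[\mathcal U(a)+\beta f(a,x_n')\big].$$
The difference $F(x,a)-F(x,a')$ is linear in the row $Q_0(x,\cdot)$ and vanishes at free states. So it vanishes everywhere. Each state has an admissible action, and hence $F(x,a)=f(x)+c$ for all $x$ and $a$.

Let $v$ and $\varrho$ be the center and radius of the smallest closed disk containing the values of $f$. For all $x$ and $a$,
$$\big|f(x)-(\mathcal U(a)+\beta v-c)\big|\le|\beta|\varrho\le\varrho .$$
The smallest disk is unique, so $\mathcal U(a)+\beta v-c=v$ for every $a$. Then $\mathcal U$ is constant, a contradiction. ∎

Hard dead-bands are allowed. Take temperature levels $0,\dots,n$, with $n\ge3$. The unit is forced on at level $n$, is forced off at level $0$, and is free in between. When it is off, the temperature rises from $i<n$ to $i+1$ with probability $p_i^+$. When it is on, the temperature falls from $i>0$ to $i-1$ with probability $p_i^-$. Otherwise the temperature is unchanged. Assume that all $p_i^\pm\in(0,\frac12)$.

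The rows of $Q_0$ at $(\ominus,1)$ and $(\oplus,2)$ are supported on $\{1,2\}$, and their determinant is $1-p_1^+-p_2^-\ne0$. So they span those two coordinate vectors. The other free rows supply the remaining coordinates one at a time. Proposition 4.1 applies, and with it Theorems 2.2 and 2.3.

If instead a model has the same mean power under every policy, then $\beta=1$ is a fixed zero. Part (b) of Theorem 2.1 is then the relevant statement.

### 4.3 Memory can be necessary

Each of the next two models satisfies (Z) and violates just one assumption of the SPD theorem. In each, $D$ is a constant real vector times a scalar function whose real part changes sign on the unit circle. By (10), a memoryless design through $R_0$ is positive real at $\zeta=0$ only if $G_0^+\equiv0$.

*Exogenous randomness.* Let $x=(b_0,\dots,b_4)\in\{0,1\}^5$. The bit $b_0$ is controlled, and $R_0\equiv\frac12$. Nature copies $b_{i-1}$ into $b_i$, with independent errors of probability $\frac14$. Then $P_0>0$, so $P_0^\triangledown$ is irreducible. With $\mathcal U=\sum_i\binom4ib_i$, formula (6) gives
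$$D(\beta)(x,a)=(a-\tfrac12)(1+\beta/2)^4 .$$
The last factor has no zero in the closed disk. It is positive at $\beta=1$, and has argument $2\pi/3$ at $\beta=e^{2\pi j/3}$.

*Reducibility.* Take the chain used in [1] to show that $P_0^\triangledown$ can be reducible. Here $d\ge3$, $P_0(x^i,x^{i+1})=1$ for $i<d$, and $P_0(x^d,x^d)=P_0(x^d,x^1)=\frac12$. It describes an appliance that waits in $x^d$ and then runs a fixed program. Let $\mathcal U(x^d)=0$.

Put $v_i=Z_\beta\mathcal U(x^i)-Z_\beta\mathcal U(x^d)$. Then $v_i=\mathcal U(x^i)+\beta(v_{i+1}-v_1/2)$ for $i<d$. The only nonzero entries of $D$ are $\pm v_1/2$, and
$$v_1=\frac{\sum_{i<d}\mathcal U(x^i)\,\beta^{i-1}}{1+\frac12(\beta+\dots+\beta^{d-1})}.\tag{21}$$
The denominator equals $(1-\frac12\beta-\frac12\beta^d)/(1-\beta)$, so it has no zero in the closed disk.

If $\mathcal U$ is the indicator of $x^1$, then (Z) holds. At $\beta=e^{j\theta}$, the real part of the denominator is
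$$\frac34+\frac{\sin((d-\frac12)\theta)}{4\sin(\theta/2)} .$$
This is positive near $\theta=0$. For $d\ge8$, it is negative at $\theta=3\pi/(2d-1)$.

Other programs in (21) give the remaining cases of Theorem 2.1. A program of constant positive power has only simple zeros on the circle, so it can be made incrementally passive, but not strictly. If $\mathcal U(x^{d-1})>\mathcal U(x^1)\ge0$, the product of the roots of the numerator has modulus less than one. Every incrementally passive design for such a load has an output that ignores the input.

## 5 Conclusions

When local controllers may have memory, fixed zeros are the only obstruction to a strictly passive aggregate. In their absence, one design gives optimal steady states, exact tracking of small signals, and nonlinear passivity over the whole operating range.

The constants depend on the model, and the operating point in (16) may have to move slowly near the ends of that range. Finding the fastest passive response, and the smallest register, are open problems.
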